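# Measurability under continuity conditions weaker than lower semi-continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower semi-continuous (`LSC`) functions are Borel measurable, a fact used whenever an objective is integrated or its minimizers are selected. We ask how much of this measurability survives under the 27 conditions catalogued by Westerhout, Guo and Nguyen. Exactly seven imply Lebesgue measurability, and exactly four imply Borel measurability. The difference is due to lower semi-continuity from above (`LSCA`). We prove that, on any metric space, the strict sublevel sets of `LSCA` functions are exactly the Souslin sets, and the uniform limits of `LSCA` functions are exactly the lower semianalytic functions. We also give a normal form for `LSCA` functions, an exact criterion for their net version to be measurable under a Radon measure, and a classification of the conditions that yield Borel selections of minimizers.

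## 1. Introduction

The `LSC` assumption serves two purposes in optimization. Together with compactness or completeness, it produces minimizers. It also makes the objective Borel measurable, so that expectations can be formed and minimizers can be chosen measurably in a parameter; see, e.g., [1, 4].

Westerhout, Guo and Nguyen [16] collect 27 conditions, consisting of `LSC` and weakenings designed for the first purpose, and map the implications among them. We ask which of these conditions still serve the second purpose. To our knowledge, this question has not been studied. There turn out to be four possibilities for a condition on a separable metric space:

1. It forces Borel measurability.
2. It forces universal measurability, but not Borel measurability.
3. It forces measurability once the individual fibres $f^{-1}(t)$ are measurable.
4. It allows injective non-measurable functions.

The second case is our main subject. There, a local condition on sequences, which makes no reference to measurability, generates precisely the function class on which stochastic dynamic programming is built [1].

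### 1.1. `LSC` from above

Submonotonicity (`SM`) goes back to Németh [13]. Its sequential form, `LSCA`, was introduced by Kirk and Saliga [10] and by Chen, Cho and Yang [5]. It can replace `LSC` in the Weierstrass theorem, the Ekeland variational principle and the Caristi fixed point theorem. Further weakenings appear in [2, 3, 7], and [16] reviews the applications.

Examples of `LSCA` functions that are not `LSC` are known [5], but they leave open how irregular such functions can be. The closest regularity result that we know concerns the stronger condition of lower pseudo-continuity (`LPC`). Morgan and Scalzo [12] show that the sublevel sets of an `LPC` function at attained values are closed, and Borel measurability follows quickly. No such argument is available for `LSCA`.

### 1.2. Analytic sets and selections

The connection between analytic sets and one-sided limits is classical. It underlies Lusin's sieves [11] and Sierpiński's description of analytic sets as ranges of one-sidedly continuous functions [15]; see [14] for later work on images of the Sorgenfrey line. Our examples use the leftmost branch construction from the Jankov–von Neumann uniformization theorem [9, sec 18.A]. We also adapt the standard proof that a function on a second countable space has only countably many local maximum values. What we add is that leftmost branch functions are `LSCA` and that, on second countable spaces, there are no other `LSCA` functions up to a change of scale.

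Brown and Purves [4] prove that a Borel objective that is `LSC` in a compact decision variable has a Borel selection of minimizers. We observe that their method extends to `LPC`, and we show that the conclusion fails under every condition in [16] that does not imply `LPC`.

Section 2 fixes the definitions and reformulates `SM`. Section 3 states the results, and Section 4 contains the proofs and counterexamples. The known results that we use are listed in the Appendix and cited as (A1)–(A7).

## 2. Definitions

Let $\mathcal X$ be a topological space, and let $\mathcal N(x)$ denote the open neighbourhoods of $x$. Unless stated otherwise, functions take values in $[0,1]$. An increasing homeomorphism $\overline{\mathbb R}\to[0,1]$ transfers our results to extended real functions, with uniform convergence understood accordingly. As in [16], *decreasing* means non-increasing.

We write $[0,1)$ for the interval with its usual topology, and $\mathbb S$ for the same set with the Sorgenfrey topology, whose basic open sets are the intervals $[a,b)$. The *lower boundary* of a set $E\subseteq\mathcal X\times[0,1)$ is
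$$\ell_E(x)=\inf\{t:(x,t)\in E\},\qquad\text{where }\inf\emptyset=1.$$
If $E$ is closed in $\mathcal X\times\mathbb S$, then the infimum is attained whenever $\ell_E(x)<1$. The projection onto $\mathcal X$ is denoted by $\pi$.

### 2.1. Continuity conditions

We need six of the definitions in [16] explicitly. A function $f$ is:

1. **lower pseudo-continuous** (`LPC`) iff $f(y)<f(x)$ implies $f(y)<\inf_Uf$ for some $U\in\mathcal N(x)$,
2. **weakly lower continuous** (`WLC`) iff $f(y)<f(x)$ implies $f(y)\le\inf_Uf$ for some $U\in\mathcal N(x)$,
3. **submonotone** (`SM`) iff $f(x)\le\lim_\alpha f(x_\alpha)$ for every net $x_\alpha\to x$ with $(f(x_\alpha))$ decreasing,
4. **lower semi-continuous from above** (`LSCA`) iff item 3 holds for sequences,
5. **sequentially decreasing semi-continuous** (`SDSC`) iff item 3 holds for sequences with strictly decreasing values,
6. **uniformly below lower semi-continuous from above** (`UBLSCA`) iff, for some $a>\inf_{\mathcal X}f$, item 3 holds for the nets with $f(x_\alpha)\le a$.

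Using the abbreviations of [16], we divide the 27 conditions into four groups.

| Group | Conditions |
|---|---|
| I | `LSC`, `SLSC`, `LPC`, `SLPC` |
| II | `SM`, `LM`, `LSCA` |
| III | `WLC`, `SWLC`, `LQC`, `SLQC`, `PLC`, `SPLC`, `DSC`, `SDSC` |
| IV | `UBLSCA`, `UBSLSCA`, `BLSCA`, `BSLSCA`, `RGI`, `ISLSC`, `QRGI`, `SQRGI`, `TLC`, `STLC`, `TWLC`, `STWLC` |

The conditions not defined above enter our proofs only through the implications in (A1).

### 2.2. Measurability conditions

Let $\mathbb N=\{1,2,\dots\}$, and give $\mathbb N^{\mathbb N}$ the product topology. A subset of $\mathcal X$ is **Souslin** iff it equals $\pi(F)$ for some closed $F\subseteq\mathcal X\times\mathbb N^{\mathbb N}$. In a Polish space, these are the analytic sets. A function $f$ is:

1. **lower semianalytic** iff $\{f<c\}$ is Souslin for every $c$,
2. **$\mu$-measurable** iff it is measurable for the completion of the finite Borel measure $\mu$,
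3. **universally measurable** iff it is $\mu$-measurable for every such $\mu$.

Define $\theta:\mathbb N^{\mathbb N}\to[0,1)$ by the binary expansion
$$\theta(\sigma)=0.\underbrace{1\cdots1}_{\sigma_1-1}0\underbrace{1\cdots1}_{\sigma_2-1}0\cdots.$$
Each point of $[0,1)$ has exactly one expansion with infinitely many zeros. Hence $\theta$ is a bijection, and it is increasing for the lexicographic order.

The sequences that agree with $\sigma$ in the first $n$ places are mapped onto an interval
$$I_n(\sigma)=[a,\,a+2^{-(\sigma_1+\dots+\sigma_n)}).$$
It follows that $\theta:\mathbb N^{\mathbb N}\to[0,1)$ and $\theta^{-1}:\mathbb S\to\mathbb N^{\mathbb N}$ are continuous. If $\theta(\sigma)$ is a dyadic rational, then it is the left endpoint of $I_n(\sigma)$ for all large $n$.

For closed $F\subseteq\mathcal X\times\mathbb N^{\mathbb N}$, the set
$$\widehat F=\{(x,\theta(\sigma)):(x,\sigma)\in F\}$$
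is therefore closed in $\mathcal X\times\mathbb S$. We call $\lambda_F=\ell_{\widehat F}$ the **leftmost branch function** of $F$. It encodes the lexicographically least $\sigma$ with $(x,\sigma)\in F$, and it satisfies
$$\{\lambda_F<1\}=\pi(F).\tag{2.1}$$

### 2.3. Equivalent definitions

Write $G_f=\{(x,f(x)):f(x)<1\}$.

**Proposition 2.1.** *The following are equivalent:*

1. *$f$ is `SM`,*
2. *whenever $0\le t<f(x)$, there are $U\in\mathcal N(x)$ and $b\in(t,1]$ with $f(U)\cap[t,b)=\emptyset$,*
3. *$f=\ell_E$, where $E$ is the closure of $G_f$ in $\mathcal X\times\mathbb S$,*
4. *$f=\ell_E$ for some closed $E\subseteq\mathcal X\times\mathbb S$.*

*If $\mathcal X$ is first countable, then these are also equivalent to `LSCA`.*

*Proof.* $(1)\Rightarrow(2)$. Suppose that (2) fails at $(x,t)$. If every neighbourhood of $x$ meets $f^{-1}(t)$, then a net with constant value $t$ converges to $x$, contradicting `SM`.

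Otherwise, fix $U_0\in\mathcal N(x)$ disjoint from $f^{-1}(t)$. Consider the pairs $(U,y)$ with $U\in\mathcal N(x)$, $y\in U\subseteq U_0$ and $f(y)>t$. Put $(U,y)\le(U',y')$ when $U'\subseteq U$ and $f(y')\le f(y)$. Since (2) fails, this preorder is directed, and the net $(U,y)\mapsto y$ converges to $x$ with values decreasing to $t$. This again contradicts `SM`.

$(2)\Rightarrow(3)$. By (2), $(x,t)\in E$ implies $t\ge f(x)$. Since also $G_f\subseteq E$, we have $f=\ell_E$.

$(3)\Rightarrow(4)$ is immediate.

$(4)\Rightarrow(1)$. Let $x_\alpha\to x$ with $f(x_\alpha)$ decreasing to $t$. We may assume that $t<1$. Then $(x_\alpha,f(x_\alpha))$ eventually lies in $E$ and converges to $(x,t)$ in $\mathcal X\times\mathbb S$. Thus $(x,t)\in E$ and $f(x)\le t$.

Finally, `SM` always implies `LSCA`. If $\mathcal X$ is first countable and (2) fails at $(x,t)$, then there is a sequence $x_n\to x$ with $t\le f(x_n)\to t$. It has a subsequence with decreasing values, so `LSCA` fails. ∎

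In particular, every leftmost branch function is `SM`.

## 3. Implication diagram and main results

Figure 1 summarizes the implications on separable metrizable spaces.

$$
\begin{array}{ccccc}
\mathtt{LSC}&\Longrightarrow&\mathtt{LPC}&\Longrightarrow&\text{Borel}\\
&&\Downarrow&&\Downarrow\\
\mathtt{SM}&\Longleftrightarrow&\mathtt{LSCA}&\Longrightarrow&\text{lower semianalytic}\\
&&\Downarrow&&\Downarrow\\
\mathtt{WLC}&\Longrightarrow&\mathtt{SDSC}&\overset{\text{fibres}}{\Longrightarrow}&\mu\text{-measurable}
\end{array}
$$

**Figure 1. Implications between continuity and measurability conditions.** The arrow marked 'fibres' holds when every $f^{-1}(t)$ is $\mu$-measurable.

Our main theorem establishes the middle row, without separability, and shows that it reverses after taking uniform limits.

**Theorem 3.1.** *Let $\mathcal X$ be metrizable.*

1. *Every `LSCA` function on $\mathcal X$ is lower semianalytic. In particular, it is universally measurable and has the Baire property.*
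2. *If $g$ is lower semianalytic and $0=c_0<c_1<\dots<c_m=1$, then there is an `LSCA` function $f$ with $\{f<c_k\}=\{g<c_k\}$ for every $k$.*

*Consequently, the strict sublevel sets of `LSCA` functions are exactly the Souslin sets, and the uniform limits of `LSCA` functions are exactly the lower semianalytic functions.*

On second countable spaces, we can describe every `LSCA` function.

**Theorem 3.2.** *Let $\mathcal X$ be second countable. Then $f$ is `LSCA` iff $f=\phi\circ\lambda_F$ for some closed $F\subseteq\mathcal X\times\mathbb N^{\mathbb N}$ and some increasing homeomorphism $\phi$ of $[0,1]$.*

The next result covers the whole catalogue.

**Theorem 3.3.** *Let $\mathcal X$ be separable and metrizable, and let $\mu$ be a finite Borel measure.*

1. *Under any condition in Group I, $f$ is Borel.*
2. *Under any condition in Group II, $f$ is universally measurable. On $[0,1]$, it need not be Borel.*
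3. *Under any condition in Group III, there are an `LSCA` function $g\ge f$ and a countable set $C$ with $f=g$ outside $f^{-1}(C)$. Hence $f$ is $\mu$-measurable iff all of its fibres are. On $[0,1]$, it need not be Lebesgue measurable.*
4. *Some injective function on $[0,1]$ satisfies every condition in Group IV and is not Lebesgue measurable.*

First countability is enough to identify the sequential and net conditions in [16]. It is not enough for measurability, even on a compact space. The exact obstruction is as follows, where local maximizers need not be strict.

**Theorem 3.4.** *Let $\mu$ be a finite Radon measure on a Hausdorff space $\mathcal X$. The following are equivalent:*

1. *every `SM` function on $\mathcal X$ is $\mu$-measurable,*
2. *for every compact $K\subseteq\mathcal X$ and every continuous $u:K\to\mathbb R$ with $\mu$-null fibres, the set of local maximizers of $u$ on $K$ is $\mu$-null.*

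*Both hold if all compact subsets of $\mathcal X$ are metrizable. Both fail for a Radon probability measure on a first countable compact Hausdorff space.*

Lastly, given $f:\mathcal W\times\mathcal Y\to[0,1]$, call $s:\mathcal W\to\mathcal Y$ a *minimizing selection* if $f(w,s(w))=\inf_{y}f(w,y)$ for every $w$.

**Theorem 3.5.** *Let $\mathcal W$ be Polish, and let $\mathcal Y$ be non-empty, compact and metrizable.*

1. *If $f$ is Borel and each $f(w,\cdot)$ satisfies a condition in Group I, then there is a Borel minimizing selection.*
2. *If $f$ is `LSCA` on $\mathcal W\times\mathcal Y$, then there is a universally measurable minimizing selection.*
3. *For each of the 23 conditions outside Group I, there is a Borel $f$ on $[0,1]^2$ with no Borel minimizing selection, although $f$ and all $f(w,\cdot)$ satisfy the condition and all the infima are attained.*

## 4. Proofs

We prove the positive statements first. All negative statements are proved in Section 4.5.

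### 4.1. Implications on metrizable domains

This section proves Theorem 3.1. The main step is the following lemma.

**Lemma 4.1.** *If $\mathcal X$ is metrizable, then every closed subset $E$ of $\mathcal X\times\mathbb S$ is a $G_\delta$ subset of $\mathcal X\times[0,1)$.*

*Proof.* Fix a compatible metric, with open balls $B(x,r)$. Let $K$ be the closure of $E$ in $\mathcal X\times[0,1)$, and put
$$M_n=\left\{(x,t)\in K:\ E\cap\big(B(x,\tfrac1n)\times[t,t+\tfrac1n)\big)=\emptyset\right\}.$$
Since $E$ is closed in $\mathcal X\times\mathbb S$, we have $E=K\setminus\bigcup_nM_n$. It suffices to show that each $M_n$ is closed in $\mathcal X\times[0,1)$.

If $(x,t)\in M_n$, then the open set $B(x,\frac1n)\times(t,t+\frac1n)$ misses $E$, and so it misses $K$. Thus two points of $M_n$ that are less than $\frac1n$ apart in both coordinates have the same second coordinate.

Now let $(x_j,t_j)\in M_n$ converge to $(x,t)$. Then $(x,t)\in K$, and by the previous paragraph $t_j=t$ for all large $j$. Any $y\in B(x,\frac1n)$ lies in $B(x_j,\frac1n)$ for large $j$, so $\{y\}\times[t,t+\frac1n)$ misses $E$. Therefore $(x,t)\in M_n$. ∎

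**(`LSCA`) ⇒ (lower semianalytic)**

By Proposition 2.1, $f=\ell_E$ with $E$ closed in $\mathcal X\times\mathbb S$. Only $c\in(0,1]$ needs consideration, and then
$$\{f<c\}=\pi\big(E\cap(\mathcal X\times[0,c))\big).$$
The set being projected is a $G_\delta$ by Lemma 4.1. By (A2), it is the projection of a closed set $H\subseteq\mathcal X\times[0,1)\times\mathbb N^{\mathbb N}$. Since $\theta$ is continuous and onto, $\{f<c\}$ is the projection of the closed set
$$\{(x,\tau,\sigma):(x,\theta(\tau),\sigma)\in H\}\subseteq\mathcal X\times\mathbb N^{\mathbb N}\times\mathbb N^{\mathbb N}.$$
As $\mathbb N^{\mathbb N}\times\mathbb N^{\mathbb N}$ is homeomorphic to $\mathbb N^{\mathbb N}$, the set $\{f<c\}$ is Souslin. Universal measurability and the Baire property follow from (A2). This proves item 1.

**(lower semianalytic) ⇒ (uniform limit of `LSCA`)**

Let $g$ and $c_0,\dots,c_m$ be as in item 2. For $1\le k\le m$, choose a closed $F_k\subseteq\mathcal X\times\mathbb N^{\mathbb N}$ with $\pi(F_k)=\{g<c_k\}$, and put
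$$E_k=\big\{\big(x,\ c_{k-1}+(c_k-c_{k-1})t\big):(x,t)\in\widehat{F_k}\big\}.$$
The affine map used here is a homeomorphism of $\mathbb S$ onto its closed subset $[c_{k-1},c_k)$. Hence $E=E_1\cup\dots\cup E_m$ is closed in $\mathcal X\times\mathbb S$, and $f=\ell_E$ is `LSCA`. Moreover,
$$\{f<c_k\}=\pi(F_1)\cup\dots\cup\pi(F_k)=\{g<c_k\},$$
which proves item 2.

At each point, $f$ and $g$ either lie in the same interval $[c_{k-1},c_k)$ or both equal 1. Taking $c_k=k/m$ gives $\sup|f-g|\le1/m$.

**(uniform limit of `LSCA`) ⇒ (lower semianalytic)**

If $f_n$ is `LSCA` and $\sup|f_n-g|\le\epsilon_n\to0$, then
$$\{g<c\}=\bigcup_n\{f_n<c-\epsilon_n\}.$$
This set is Souslin by item 1 and (A2). The assertion about sublevel sets follows from item 1 and (2.1), completing the proof of Theorem 3.1.

### 4.2. Implications on second countable domains

This section proves Theorem 3.2 and the positive parts of Theorem 3.3. Group II is already covered by Theorem 3.1.

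Let $K_f$ be the closure of $G_f$ in $\mathcal X\times[0,1)$. Call $(x,t)\in K_f$ a *peak* if
$$G_f\cap\big(U\times(t,b)\big)=\emptyset\quad\text{for some }U\in\mathcal N(x)\text{ and }b\in(t,1].\tag{4.1}$$
Let $C_f$ be the set of second coordinates of peaks.

**Lemma 4.2.** *If $\mathcal X$ is second countable, then $C_f$ is countable for every function $f$.*

*Proof.* Let $(x,t)$ be a peak. In (4.1), we may take $U$ from a fixed countable base and $b$ rational. The open set $U\times(t,b)$ misses $K_f$, so
$$t=\max\{s<b:(y,s)\in K_f\text{ for some }y\in U\}.$$
Thus $t$ is determined by the pair $(U,b)$, and there are countably many such pairs. ∎

**(`LSCA`) ⇔ (rescaled leftmost branch function)**

Leftmost branch functions are `LSCA`, and increasing homeomorphisms of $[0,1]$ preserve this condition.

Conversely, let $f$ be `LSCA`. By Lemma 4.2 and (A7), some increasing homeomorphism $\psi$ of $[0,1]$ maps $(C_f\cup\mathbb Q)\cap(0,1)$ onto the dyadic rationals in $(0,1)$. We have $C_{\psi\circ f}=\psi(C_f)$. Replacing $f$ by $\psi\circ f$, we may therefore assume that $C_f$ consists of dyadic rationals.

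Let $E\subseteq K_f$ be the closure of $G_f$ in $\mathcal X\times\mathbb S$, and put
$$F=\{(x,\sigma):(x,\theta(\sigma))\in E\}.$$
By Proposition 2.1, $f=\ell_E$. So $f=\lambda_F$ once we show that $F$ is closed.

Take $(x,\sigma)\notin F$ and write $t=\theta(\sigma)$. We need $U\in\mathcal N(x)$ and $n$ such that $U\times I_n(\sigma)$ misses $E$. There are two cases.

1. Suppose $(x,t)\notin K_f$. The intervals $I_n(\sigma)$ shrink to $t$, so some $U\times I_n(\sigma)$ misses $K_f$, and hence misses $E$.
2. Suppose $(x,t)\in K_f$. Since $(x,t)\notin E$, some $U\times[t,b)$ misses $E$. Thus $(x,t)$ is a peak, and $t$ is dyadic. For large $n$, the left endpoint of $I_n(\sigma)$ is then $t$, and $I_n(\sigma)\subseteq[t,b)$.

This proves Theorem 3.2.

**(Group I) ⇒ (Borel)**

By (A1), $f$ is `LPC`. The definition shows that $\{f\le t\}$ is closed for every $t\in f(\mathcal X)$, as observed in [12]. Letting $t$ run through a countable cofinal subset of $f(\mathcal X)\cap[0,c)$ shows that
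$$\{f<c\}\text{ is an }F_\sigma\text{ set for every }c.\tag{4.2}$$

**(Group III) ⇒ (`LSCA` outside countably many fibres)**

By (A1), $f$ is `SDSC`. Let $D$ be the set of all $(x,t)\in\mathcal X\times[0,1)$ at which (4.1) fails. If $U$ and $b$ witness (4.1) at $(x,t)$, then they witness it throughout $U\times[t,b)$. Hence $D$ is closed in $\mathcal X\times\mathbb S$, and $g=\ell_D$ is `LSCA`.

Let $(x,t)\in D$. Using a countable neighbourhood base at $x$, we can recursively choose $x_n\to x$ with $f(x_n)$ strictly decreasing to $t$. Then `SDSC` gives $f(x)\le t$. Therefore $f\le g$.

If $f(x)=1$, it follows that $g(x)=f(x)$. If $f(x)<1$ and $f(x)\notin C_f$, then $(x,f(x))$ is a point of $K_f$ that is not a peak. It thus belongs to $D$, and again $g(x)=f(x)$. By Lemma 4.2, we may take $C=C_f$.

Finally,
$$\{f<c\}=\{g<c\}\cup\bigcup_{t\in C,\ t<c}f^{-1}(t).$$
By Theorem 3.1, $f$ is $\mu$-measurable if its fibres are. The converse is immediate.

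### 4.3. Implications for Radon measures

This section proves the positive parts of Theorem 3.4. Measurability and null sets refer to the completion of $\mu$.

**(2) ⇒ (1)**

Let $f$ be `SM`. Among the measurable functions $u$ with $0\le u\le f$ everywhere, choose one with the largest integral. The supremum of a maximizing sequence is such a function. For measurable $B$ and real $b$,
$$u<b\le f\text{ on }B\quad\Longrightarrow\quad\mu(B)=0,\tag{4.3}$$
since otherwise raising $u$ to $b$ on $B$ would increase the integral. We show that $f=u$ almost everywhere.

Only countably many fibres of $u$ have positive measure. Partition $\mathcal X$ into these fibres and the remaining set, and apply (A6) to each part. Up to a null set, $\mathcal X$ is then covered by countably many compact sets $K$ such that:

- $u|_K$ is continuous,
- every non-empty relatively open subset of $K$ has positive measure,
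- $u|_K$ either is constant or has null fibres.

Fix such a $K$, and suppose that $x\in K$ has $t=u(x)<f(x)$. By Proposition 2.1, there are $U\in\mathcal N(x)$ and $b>t$ with $f(U)\cap[t,b)=\emptyset$. Shrinking $U$, we may assume that $u<b$ on $K\cap U$. On the set
$$B=\{y\in K\cap U:u(y)\ge t\},$$
we have $f\ge t$, and hence $f\ge b$. By (4.3), $B$ is null.

If $u|_K$ were constant, then $B=K\cap U$ would have positive measure. So $u|_K$ has null fibres. The set $\{y\in K\cap U:u(y)>t\}$ is null and relatively open, so it is empty. Thus $x$ is a local maximizer of $u|_K$. By (2), $K\cap\{u<f\}$ is null, as required.

**(1) ⇒ (2)**

Let $K$ and $u$ be as in (2), and let $M$ be the set of local maximizers. After an increasing affine change, we may assume that $0\le u\le\frac12$. For an arbitrary set $T\subseteq\mathbb R$, put $M_T=M\cap u^{-1}(T)$ and
$$f(x)=\begin{cases}u(x)&x\in K\setminus M_T,\\1&\text{otherwise.}\end{cases}$$

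We verify item 2 of Proposition 2.1. Let $t<f(x)$. If $x\notin K$, or if $x\in K$ and $t<u(x)$, then $f$ is bounded below near $x$ by a number greater than $t$.

In the remaining case, $x\in M_T$ and $u(x)\le t<1$. Choose $U\in\mathcal N(x)$ with $u\le u(x)$ on $K\cap U$. Any $y\in K\cap U$ with $u(y)=u(x)$ is itself a local maximizer, and so lies in $M_T$. Therefore $f(U)\subseteq[0,u(x))\cup\{1\}$, which misses $[t,1)$.

Thus $f$ is `SM`, and (1) shows that $M_T=K\cap\{f=1\}$ is measurable for every $T$.

Now let $T$ be a Bernstein set (A7). If $L\subseteq M_T$ is compact, then $u(L)$ is a compact subset of $T$, hence countable. Since $u$ has null fibres, $L$ is null. By inner regularity, $M_T$ is null. The same argument applies to $\mathbb R\setminus T$, and so $M$ is null.

**(metrizable compact subsets) ⇒ (2)**

Again assume that $0\le u\le\frac12$. If $x$ is a local maximizer of $u$ on $K$, then $(x,u(x))$ is a peak. Since $K$ is second countable, Lemma 4.2 places all local maximizers in countably many fibres, each of which is null.

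### 4.4. Selections of minimizers

This section proves items 1 and 2 of Theorem 3.5.

**(Borel + Group I sections) ⇒ (Borel selection)**

We follow the method of [4]. By (4.2), the Borel set $\{f<c\}\subseteq\mathcal W\times\mathcal Y$ has $\sigma$-compact sections. Its projection onto $\mathcal W$ is Borel by (A4), so $v(w)=\inf_yf(w,y)$ is a Borel function.

The set $\{(w,y):f(w,y)=v(w)\}$ is therefore Borel. Its section at $w$ is
$$\bigcap_{z\in\mathcal Y}\{y:f(w,y)\le f(w,z)\}.$$
This is the intersection of a chain of non-empty compact sets, so it is non-empty and compact. A second application of (A4) gives the selection.

**(`LSCA`) ⇒ (universally measurable selection)**

For each $w$, compactness gives a convergent minimizing sequence for $f(w,\cdot)$ with decreasing values. By `LSCA`, its limit is a minimizer. By Theorem 3.1, $f$ is lower semianalytic, and (A5) gives the selection.

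### 4.5. Counterexamples

By (A3), we can fix a closed set $F\subseteq[0,1]\times\mathbb N^{\mathbb N}$ whose projection $A$ is not Borel.

**(Group II) ⇏ (Borel)**

The function $\lambda_F$ is `SM`, and $\{\lambda_F<1\}=A$.

Even among Borel `LSCA` functions, the Baire class is unbounded. By (A3), any Borel set $B\subseteq[0,1]$ is the injective projection of a closed set $H\subseteq[0,1]\times\mathbb N^{\mathbb N}$. For $c\le1$, the set $\{\lambda_H<c\}$ is the injective projection of a Borel subset of $H$, so it is Borel. Thus $\lambda_H$ is a Borel `LSCA` function, while $\{\lambda_H<1\}=B$ can have arbitrarily high Borel rank.

**(Group III) ⇏ (Lebesgue measurable)**

Let $V\subseteq(0,1]$ be non-measurable, and take $f=\mathbf 1_V$ on $[0,1]$. If $f(y)<f(x)$, then $f(y)=0$, so $f$ is `WLC`. By (A1), it satisfies every condition in Group III.

**(Group IV + injective) ⇏ (Lebesgue measurable)**

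With the same $V$, put $f(0)=0$ and
$$f(x)=\tfrac13\big(1+x+\mathbf 1_V(x)\big),\qquad 0<x\le1.$$
This function is injective, and $\{f>\frac23\}=V$. A net with values at most $\frac14$ is constantly $0$, so $f$ is `UBLSCA` with $a=\frac14$. By (A1), it satisfies every condition in Group IV. This completes Theorem 3.3.

**(`SM` + compact + first countable) ⇏ (Radon measurable)**

Let $\mathcal X=[0,1]\times\{0,1\}$ be the split interval, with the measure $\mu$ of (A7). Put
$$f(r,1)=r/2,\qquad f(r,0)=1.$$
We verify item 2 of Proposition 2.1 at $x=(r,i)$, for $t<f(x)$. If $t<r/2$, it holds because $f$ dominates the continuous function $(r,i)\mapsto r/2$. Otherwise $i=0$ and $r/2\le t<1$. The open set $U=\{y:y<(r,1)\}$ then contains $x$, and $f(U)\subseteq[0,r/2)\cup\{1\}$ misses $[t,1)$. Thus $f$ is `SM`.

Let $L\times\{1\}$ be a compact subset of $\{f<1\}=[0,1]\times\{1\}$. For each $r\in L$, some neighbourhood of $(r,0)$ misses $L\times\{1\}$, so $r$ is isolated from the left in $L$. Hence $L$ is countable, and $L\times\{1\}$ is null. By symmetry, the compact subsets of $\{f=1\}$ are also null.

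If $f$ were $\mu$-measurable, then inner regularity would give $\mu(\mathcal X)=0$. This completes Theorem 3.4.

**(Borel + Group II, III or IV) ⇏ (Borel selection)**

By Lemma 4.1, $\widehat F$ is a Borel subset of $[0,1]^2$. Consider the Borel functions
$$f_1(w,y)=\begin{cases}y&(w,y)\in\widehat F,\\1&\text{otherwise,}\end{cases}\qquad\qquad f_2=1-\mathbf 1_{\widehat F}.$$
The function $f_1$ is the lower boundary of
$$\{((w,y),t):(w,t)\in\widehat F,\ y=t\},$$
which is closed in $[0,1]^2\times\mathbb S$. Hence $f_1$ and its sections are `SM`, and by (A1) they satisfy all conditions in Groups II and IV. The function $f_2$ and its sections take values in $\{0,1\}$, so they are `WLC` and satisfy all conditions in Group III.

For $i=1,2$, the infimum of $f_i(w,\cdot)$ is attained, and it is less than 1 exactly when $w\in A$. A Borel minimizing selection $s$ would make
$$A=\{w:f_i(w,s(w))<1\}$$
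a Borel set, which it is not. This completes Theorem 3.5.

## Appendix

The proofs use the following known results.

**(A1)** For $[0,1]$-valued functions on a metrizable space, the following hold [16, sec 4.1–4.2].
- Each condition in Group I implies `LPC`, and `LPC` implies `SM`.
- The conditions in Group II are equivalent.
- Each condition in Group III follows from `WLC` and implies `SDSC`.
- `SM` implies `UBLSCA`, which implies each condition in Group IV.

**(A2)** In any topological space, the Souslin sets include the closed sets and are stable under countable unions and intersections. In a metrizable space, they therefore include the Borel sets. They have the Baire property and are measurable for the completion of every finite Borel measure [6, sec 421, 431].

**(A3)** There is an analytic subset of $[0,1]$ that is not Borel. Every Borel subset of a Polish space $\mathcal X$ is the injective projection of a closed subset of $\mathcal X\times\mathbb N^{\mathbb N}$. A continuous map between Polish spaces that is injective on a Borel set maps it to a Borel set [9, thm 14.2, 13.7, 15.1].

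**(A4)** (Arsenin–Kunugui.) Let $\mathcal W,\mathcal Y$ be Polish, and let $B\subseteq\mathcal W\times\mathcal Y$ be Borel with $\sigma$-compact sections $B_w$. Then its projection onto $\mathcal W$ is Borel, and there is a Borel map $s$ on this projection with $s(w)\in B_w$ [9, thm 18.18].

**(A5)** If $\mathcal W,\mathcal Y$ are Polish, $f$ is lower semianalytic on $\mathcal W\times\mathcal Y$, and each $f(w,\cdot)$ attains its infimum, then there is a universally measurable minimizing selection [1, prop 7.50].

**(A6)** Let $\mu$ be a finite Radon measure on a Hausdorff space, and let $u$ be a measurable real function. By Lusin's theorem, every measurable set is, up to a null set, a countable union of compact subsets on which $u$ is continuous. By passing to the support of $\mu$ on each of them, we can ensure that their non-empty relatively open subsets have positive measure [6, sec 416, 418].

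**(A7)** We use three classical constructions.
- Any two countable dense subsets of $(0,1)$ are order isomorphic [8, ch 4]. The isomorphism extends to an increasing homeomorphism of $[0,1]$.
- There is a Bernstein set $T\subseteq\mathbb R$, meaning that all compact subsets of $T$ and of $\mathbb R\setminus T$ are countable [9, ex 8.24].
- The split interval is $[0,1]\times\{0,1\}$ with the lexicographic order topology. It is compact, Hausdorff and first countable. Its first coordinate is continuous and maps a Radon probability measure $\mu$ to Lebesgue measure [6, sec 419].
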